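# Risk bounds for recovering linear images of sparse signals: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note we revisit $\ell_1$-recovery of a linear image $Bx$ of a sparse signal $x$ from an observation $\omega=Ax+\xi$ with an arbitrary sensing matrix $A$. Juditsky and Nemirovski have bounded the risk of this recovery by the optimal values of explicit convex programs, and have shown how to choose the parameters of the estimate. We give a short self-contained proof of their result, with the same assumptions, estimates and constants. An elementary identity replaces the minimax theorem, and one application of the Cauchy–Schwarz inequality replaces the separate analyses of three designs for linear images. The argument also shows that the final, combined design minimizes its risk bound.

## 1 Introduction

**The problem** treated by Juditsky and Nemirovski in [9] is the following.

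> $(\mathfrak P)$ We know matrices $A\in\mathbf R^{m\times n}$ and $C=[c_1,\dots,c_p]^T\in\mathbf R^{p\times n}$, a nonempty convex compact set $\mathcal X\subset\mathbf R^n$, and an integer $s\in\{1,\dots,p\}$. We observe
> $$\omega=Ax+\xi_x,\tag{1}$$
> where $\xi_x$ is noise and $x$ lies in the set $\mathcal X^s$ of points of $\mathcal X$ for which $Cx$ has at most $s$ nonzero entries. We want to estimate a linear form $g^Tx$ or a linear image $Bx\in\mathbf R^\nu$.

The estimates are $g^T\widehat x_H$ and $B\widehat x_H$, where $H=[h_1,\dots,h_M]\in\mathbf R^{m\times M}$ is a *contrast matrix* and
$$\widehat x_H\in\mathop{\rm Argmin}_u\left\{\|Cu\|_1:\ u\in\mathcal X,\ \|H^T(\omega-Au)\|_\infty\le1\right\}.\tag{2}$$

No statement of [9] is labelled a theorem. Its main result, as announced in its introduction, consists of three claims, valid for every $A$:

- *Analysis.* For a given $H$, convex programming yields an upper bound on the risk.
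- *Design.* Convex programs not involving $H$ yield a contrast matrix together with its risk bound.
- *Optimality.* The designed matrix minimizes the bound given by the analysis.

For linear forms these claims are in [9, Sections 3.1–3.2]. For linear images there are three designs: a coordinatewise one, a semidefinite one, and their combination [9, Propositions 5.2–5.3]. We prove all three claims for linear forms and for each of these designs.

**Related work.** Estimate (2) extends the Dantzig selector [2], and the cone inequality satisfied by its error is classical [2, 3]. Relaxing this inequality through the largest entry of the error, in order to get computable bounds, goes back to [5, 6, 10].

Contrast design through a saddle point problem and through semidefinite relaxation was developed in [7]. There, as in [9], optimality for linear forms is deduced from the Sion–Kakutani theorem. The combination of the two designs comes from [8], which also allows a general weight matrix like our $\Delta$. We know of no proof of the results of [9] other than the original one.

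The identity which replaces the minimax theorem below is the classical duality gap formula for the logarithmic barrier; see [4] and [1, Section 11.2]. We derive it in full.

**Our contribution.** The localization of the error is that of [9], since it is built into the statements. The rest of the proof is simplified in three ways.

1. *Linear images need only one inequality.* In [9], the combined bound comes from splitting a quadratic form with an auxiliary matrix $U$ and analyzing the two parts separately. The splitting lemma is quoted from [8]. We add the two matrix constraints instead. Then $U$ cancels, and Cauchy–Schwarz gives the bound. The other two designs are special cases.
2. *Design is an instance of analysis.* The resulting matrix inequality does not involve $H$. Design and optimality thus reduce to comparing two objectives term by term. Proposition 4.1 below replaces the separate arguments for Lemma 5.1, Observation 5.1 and Propositions 4.4, 5.2 and 5.3 of [9]. The intermediate Proposition 5.1 and Lemma 5.2 of [9] are not needed.
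3. *No duality theorem is used.* Optimality for linear forms follows from the first-order condition at a maximizer of a smooth function.

Optimality of the combined design, which is not stated in [9], comes at no extra cost. We do not discuss the side results of [9] on debiasing and hypothesis testing, or the constants for particular noise models.

**Organization of the paper.** Section 2 fixes the setting and proves two observations. Section 3 deals with linear forms, and Section 4 with linear images.

## 2 Preliminaries

### 2.1 Observation scheme and contrasts

As in [9], we are given norms $\pi_\delta$ on $\mathbf R^m$, $0<\delta<1$, such that
$$\mathrm{Prob}\{|h^T\xi_x|>\pi_\delta(h)\}\le\delta\qquad\forall\,h\in\mathbf R^m,\ x\in\mathcal X.$$
For Gaussian and sub-Gaussian noise these norms are Euclidean:
$$\pi_\delta(\cdot)=\mathfrak n[\delta]\,\|\cdot\|_2.\tag{3}$$
We assume (3) only where we say so.

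Let $\mathcal H_\delta$ be the set of matrices whose columns have $\pi_\delta$-norm at most 1. An $m\times M$ matrix $H$ is *$(1-\epsilon)$-admissible* if $H\in\mathcal H_{\epsilon/M}$. By the union bound, $\|H^T\xi_x\|_\infty\le1$ then holds with probability at least $1-\epsilon$.

The risk $\mathrm{Risk}_\epsilon$ of an estimate is the smallest $b$ such that, for every $x\in\mathcal X^s$, with probability at least $1-\epsilon$ the estimate is defined and its error has norm at most $b$.

Given $\delta$, we say that $H$ *covers* a vector $f$ if $f=\pi_\delta(f)h$ for some column $h$ of $H$. In that case
$$\|H^TAz\|_\infty\le2\ \Longrightarrow\ |f^TAz|\le2\pi_\delta(f).\tag{4}$$
Any $M$ vectors are covered by the $M$-column matrix in $\mathcal H_\delta$ obtained by normalizing them. For a zero vector, any $\pi_\delta$-unit column will do.

### 2.2 Two observations

**Notation.** We write $\phi_{\mathcal W}(g)=\max_{z\in\mathcal W}g^Tz$. The vector of magnitudes of the entries of $y$ is $\mathrm{abs}[y]$, and $\|y\|_{s,\theta}$ is the $\ell_\theta$-norm of the $s$ largest of them. Inequalities between vectors are entrywise. The recovery error is $\zeta=\widehat x_H-x$. For $\ell\le p$ we put
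$$\mathcal Z_\ell=\left\{z\in\mathcal X-\mathcal X:\ \|Cz\|_\infty\le c_\ell^Tz,\ \ \|Cz\|_1\le2s\,c_\ell^Tz\right\}.\tag{5}$$
These sets are convex and compact, and they contain the origin.

**Observation 2.1.** *Let $x\in\mathcal X^s$ and $\|H^T\xi_x\|_\infty\le1$. Then $\widehat x_H$ exists, $\|H^TA\zeta\|_\infty\le2$, and*
$$\|C\zeta\|_\theta\le2^{1/\theta}\|C\zeta\|_{s,\theta},\qquad1\le\theta\le\infty.\tag{6}$$
*If $|c_\ell^T\zeta|=\|C\zeta\|_\infty$, then $\zeta$ or $-\zeta$ belongs to $\mathcal Z_\ell$.*

**Proof.** The feasible set of (2) is compact and contains $x$. Hence $\widehat x_H$ exists, $\pm\zeta\in\mathcal X-\mathcal X$, and $\|H^TA\zeta\|_\infty\le2$. Let $y=C\zeta$, and let $I$ be the support of $Cx$. Then
$$\|Cx\|_1\ge\|Cx+y\|_1\ge\|Cx\|_1+\|y\|_1-2\sum_{i\in I}|y_i|,$$
so $\|y\|_1\le2\|y\|_{s,1}\le2s\|y\|_\infty$. This proves the last claim, and (6) for $\theta=1$.

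The case $\theta=\infty$ is trivial. For $1<\theta<\infty$, let $J$ index the $s$ largest magnitudes $|y_i|$, and let $t$ be the least of these. Then
$$\sum_{i\notin J}|y_i|^\theta\le t^{\theta-1}\sum_{i\notin J}|y_i|\le t^{\theta-1}\sum_{i\in J}|y_i|\le\sum_{i\in J}|y_i|^\theta.\qquad\square$$

We say that *case $\ell$ occurs* when $x\in\mathcal X^s$, $\|H^T\xi_x\|_\infty\le1$ and $|c_\ell^T\zeta|=\|C\zeta\|_\infty$. This is the union of the cases $(\ell,\pm)$ of [9]. The last condition always holds for some $\ell$, so:

> (!) *If $H$ is $(1-\epsilon)$-admissible and, for each $\ell$, the norm of the estimation error is at most $b_\ell$ in case $\ell$, then $\mathrm{Risk}_\epsilon\le\max_\ell b_\ell$.*

**Observation 2.2.** *Let $\mathcal W\subset\mathbf R^n$ be a convex compact set containing the origin, let $g\in\mathbf R^n$, and put*
$$r=\max\{g^Tz:\ z\in\mathcal W,\ \|H^TAz\|_\infty\le2\},\qquad\psi(f)=2\pi_\delta(f)+\phi_{\mathcal W}(g-A^Tf).$$
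*Then $\psi$ attains its minimum, and*

(i) *$r\le\psi(f)$ whenever $H$ covers $f$;*

(ii) *$r\ge\min\psi$ whenever $H\in\mathcal H_\delta$.*

**Proof.** The minimum is attained because $\psi$ is continuous and $\psi\ge2\pi_\delta$. Item (i) follows from (4) and $g^Tz=f^TAz+(g-A^Tf)^Tz$.

For (ii), let $h_1,\dots,h_{2M}$ be the columns of $[H,-H]$. Fix $\mu>0$ and consider the function
$$g^Tz+\mu\sum_{j=1}^{2M}\ln(2-h_j^TAz)\qquad\text{on }\{z\in\mathcal W:\ \|H^TAz\|_\infty<2\}.$$
Its domain contains the origin, and it tends to $-\infty$ as $\|H^TAz\|_\infty\to2$. Hence it has a maximizer $\bar z$. Its gradient at $\bar z$ is $g-A^Tf$, where
$$f=\sum_jv_jh_j,\qquad v_j=\frac{\mu}{2-h_j^TA\bar z}>0.$$
A short step from $\bar z$ towards any point of $\mathcal W$ stays in the domain. Therefore $\phi_{\mathcal W}(g-A^Tf)=(g-A^Tf)^T\bar z$. Since $\pi_\delta(f)\le\sum_jv_j$, we get
$$\min\psi\le\psi(f)\le g^T\bar z+\sum_jv_j(2-h_j^TA\bar z)=g^T\bar z+2M\mu\le r+2M\mu.$$
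Now let $\mu\to0$. $\square$

## 3 Estimating linear forms

The analysis and the design in [9] are expressed, respectively, through
$$\mathfrak r_\ell[g,H]=\max\left\{g^Tz:\ z\in\mathcal Z_\ell\cup(-\mathcal Z_\ell),\ \|H^TAz\|_\infty\le2\right\}\tag{7}$$
and $\rho_\ell[g,\delta]=\max\{\rho_\ell^+[g,\delta],\rho_\ell^-[g,\delta]\}$, where
$$\rho_\ell^\pm[g,\delta]=\min_f\left\{2\pi_\delta(f)+\phi_{\pm\mathcal Z_\ell}(g-A^Tf)\right\}.\tag{8}$$
Both quantities are nonnegative and convex in $g$, and each is found by solving two convex programs. Given $\delta$, we call $H$ *$\ell$-tuned to $g$* if it covers an optimal solution of each of the two problems (8). Two columns suffice for this.

**Proposition 3.1** (cf. [9, Proposition 3.1 and Section 3.2]).

(i) *In case $\ell$, $|g^T\zeta|\le\mathfrak r_\ell[g,H]$ for all $g$.*

(ii) *If $H$ is $\ell$-tuned to $g$, then $\mathfrak r_\ell[g,H]\le\rho_\ell[g,\delta]$.*

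(iii) *If $H\in\mathcal H_\delta$, then $\mathfrak r_\ell[g,H]\ge\rho_\ell[g,\delta]$.*

*In particular, $\mathrm{Risk}_\epsilon[g^T\widehat x_H]\le\max_\ell\mathfrak r_\ell[g,H]$ for every $(1-\epsilon)$-admissible $H$. For $\delta=\epsilon/(2p)$, the matrix $H_*$ of normalized optimal solutions to the $2p$ problems (8) is $(1-\epsilon)$-admissible, and*
$$\mathrm{Risk}_\epsilon[g^T\widehat x_{H_*}]\le\max_\ell\rho_\ell[g,\delta]=\min_{H\in\mathcal H_\delta}\max_\ell\mathfrak r_\ell[g,H].\tag{9}$$

**Proof.** By Observation 2.1, both $\zeta$ and $-\zeta$ are feasible in (7), which gives (i). Items (ii) and (iii) are Observation 2.2 with $\mathcal W=\pm\mathcal Z_\ell$. The risk bounds follow from (!). $\square$

## 4 Recovering linear images

### 4.1 Coordinatewise bounds

For a matrix $G$ with rows $g_j^T$, let $\mathfrak r^{(\ell)}[G,H]$ and $\rho^{(\ell)}[G,\delta]$ be the vectors with entries $\mathfrak r_\ell[g_j,H]$ and $\rho_\ell[g_j,\delta]$. We call $H$ $\ell$-tuned to $G$ if it is $\ell$-tuned to every $g_j$. By Proposition 3.1(i) and (6), in case $\ell$
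$$\mathrm{abs}[G\zeta]\le\mathfrak r^{(\ell)}[G,H],\qquad\|C\zeta\|_\theta\le2^{1/\theta}\big\|\mathfrak r^{(\ell)}[C,H]\big\|_{s,\theta}\quad(1\le\theta\le\infty).\tag{10}$$
When $H$ is $\ell$-tuned to the matrix in question, Proposition 3.1(ii) lets us replace $\mathfrak r^{(\ell)}$ by $\rho^{(\ell)}$. Together with (!), this proves [9, Propositions 4.1–4.3].

### 4.2 One bound for all designs

Let $\|\cdot\|$ be any norm on $\mathbf R^\nu$, with conjugate norm $\|\cdot\|_*$. Suppose we have symmetric matrices $T_k$, $S_{\imath\ell}$ and a compact set $\mathcal T$ such that
$$\begin{array}{ll}z\in\mathcal X-\mathcal X&\Longrightarrow\ \exists\,t\in\mathcal T:\ z^TT_kz\le t_k\ \ \forall k,\\[2pt] z\in\mathcal Z_\ell,\ \eta=\mathrm{abs}[Cz]&\Longrightarrow\ [z;\eta]^TS_{\imath\ell}[z;\eta]\le0\ \ \forall\imath.\end{array}\tag{11}$$

The first line is the assumption of [9] that $\mathcal X-\mathcal X$ lies in an ellitope. It can always be met by taking a large ball. For the second line, [9] uses the following quadratic forms:

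- the negatives of pairwise products of $\eta_i\pm c_i^Tz$, $\ \eta_\ell-\eta_i$ and $2s\eta_\ell-\sum_i\eta_i$, all these factors being nonnegative by (5);
- the forms $\pm(\eta_i^2-(c_i^Tz)^2)$, which vanish;
- the form $\sum_i\eta_i^2-2s\eta_\ell^2$, which is nonpositive since $\sum_i\eta_i^2\le\eta_\ell\sum_i\eta_i\le2s\eta_\ell^2$.

A bar denotes padding by zeros in the $\eta$-coordinates. Thus $\overline B=[B,0_{\nu\times p}]$, and $\overline Q=\mathrm{Diag}\{Q,0_{p\times p}\}$ for an $n\times n$ matrix $Q$.

An *$\ell$-certificate* is a collection $(\Delta,G,\Theta,\gamma,\lambda)$ in which $G\in\mathbf R^{p\times n}$, the matrices $\Delta$ and $G^TC$ are symmetric, $\Theta\succeq0$, $\gamma\ge0$, $\lambda\ge0$, and
$$\begin{bmatrix}\Delta&\overline B\\ \overline B^T&\overline Q+\sum_\imath\lambda_\imath S_{\imath\ell}\end{bmatrix}\succeq0,\qquad Q=G^TC+A^T\Theta A+\sum_k\gamma_kT_k.\tag{12}$$
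Note that $H$ does not appear in this definition. We set $d(\Delta)=\max\{u^T\Delta u:\|u\|_*\le1\}$ and attach two values to a certificate:
$$\begin{aligned}V[H,\upsilon]&=2\big\|\mathfrak r^{(\ell)}[C,H]\big\|_{s,1}\big\|\mathfrak r^{(\ell)}[G,H]\big\|_\infty+4\sum_j\upsilon_j+\phi_{\mathcal T}(\gamma),\\ V_*[\delta,F]&=2\big\|\rho^{(\ell)}[C,\delta]\big\|_{s,1}\big\|\rho^{(\ell)}[G,\delta]\big\|_\infty+4\sum_i\pi_\delta^2(f_i)+\phi_{\mathcal T}(\gamma).\end{aligned}\tag{13}$$
The first is defined for $\upsilon\ge0$ with $\Theta=H\,\mathrm{Diag}\{\upsilon\}H^T$. The second is defined for $F=[f_1,f_2,\dots]$ with $\Theta=FF^T$. Under (3) we have $\sum_i\pi_\delta^2(f_i)=\mathfrak n^2[\delta]\,\mathrm{Tr}(\Theta)$, so $V_*$ then does not depend on the choice of $F$.

**Proposition 4.1.** *For every $\ell$-certificate the following holds.*

(i) *In case $\ell$, $\|B\zeta\|^2\le d(\Delta)\,V[H,\upsilon]$ whenever $V[H,\upsilon]$ is defined.*

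(ii) *Let $\Theta=FF^T$, and let $H$ cover the columns of $F$. Suppose that either $G=0$, or $H$ is $\ell$-tuned to $C$ and to $G$. Then $V[H,\upsilon]\le V_*[\delta,F]$ for some $\upsilon$.*

(iii) *If $H\in\mathcal H_\delta$ and $V[H,\upsilon]$ is defined, then $V[H,\upsilon]\ge V_*[\delta,F]$ for some $F$.*

**Proof.** (i) By Observation 2.1, after a change of sign we may assume $\zeta\in\mathcal Z_\ell$. Let $w=[\zeta;\mathrm{abs}[C\zeta]]$ and $\|u\|_*\le1$. Apply the Cauchy–Schwarz inequality for the positive semidefinite matrix (12) to the vectors $[u;0]$ and $[0;w]$. With (11), this gives
$$\begin{aligned}(u^TB\zeta)^2&\le(u^T\Delta u)\Big(\zeta^TQ\zeta+\sum_\imath\lambda_\imath w^TS_{\imath\ell}w\Big)\\&\le d(\Delta)\Big(\|C\zeta\|_1\|G\zeta\|_\infty+\sum_j\upsilon_j(h_j^TA\zeta)^2+\phi_{\mathcal T}(\gamma)\Big).\end{aligned}$$
By (10) and $|h_j^TA\zeta|\le2$, the last bracket is at most $V[H,\upsilon]$. Now maximize over $u$.

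(ii) Each $f_if_i^T$ equals $\pi_\delta^2(f_i)h_jh_j^T$ for some $j$. Collecting terms gives $\Theta=H\,\mathrm{Diag}\{\upsilon\}H^T$ with $\upsilon\ge0$ and $\sum_j\upsilon_j=\sum_i\pi_\delta^2(f_i)$. The first terms in (13) vanish if $G=0$, and otherwise are compared by Proposition 3.1(ii).

(iii) Take $f_j=\sqrt{\upsilon_j}\,h_j$, so that $\pi_\delta^2(f_j)\le\upsilon_j$, and use Proposition 3.1(iii). $\square$

### 4.3 The three designs

It remains to check that the feasible solutions of the programs in [9] give certificates.

**The combined design.** Let $\|\cdot\|=\|\cdot\|_\theta$ with $1\le\theta\le2$, and let $\vartheta=\theta/(2-\theta)\in[1,\infty]$. With their nested minimizations merged, the programs of [9, Section 5.2] have the variables $G,\Theta,\gamma,\lambda$, subject to the same symmetry and sign conditions as above, a symmetric matrix $U$, and $\varsigma\in\mathbf R^\nu$. The constraints are
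$$\|\varsigma\|_\vartheta\le1,\qquad\begin{bmatrix}\mathrm{Diag}\{\varsigma\}&B\\B^T&G^TC+U\end{bmatrix}\succeq0,\qquad\overline{A^T\Theta A+\textstyle\sum_k\gamma_kT_k-U}+\sum_\imath\lambda_\imath S_{\imath\ell}\succeq0.\tag{14}$$
The analysis bound $\mathfrak R_\ell^H$ is the infimum of $V[H,\upsilon]$ under (14), with $\Theta=H\,\mathrm{Diag}\{\upsilon\}H^T$ and $\upsilon\ge0$. The design bound $\mathfrak R_\ell[\delta]$ is the infimum of $V_*$ under (14).

**Proposition 4.2** (cf. [9, Propositions 5.2–5.3]). *Assume (3).*

(i) *In case $\ell$, $\|B\zeta\|_\theta^2\le\mathfrak R_\ell^H$. Hence $\mathrm{Risk}^2_\epsilon[B\widehat x_H]\le\max_\ell\mathfrak R_\ell^H$ for every $(1-\epsilon)$-admissible $H$.*

(ii) *Take any solution of (14), with value $V_*$, and write $\Theta=FF^T$ with $F\in\mathbf R^{m\times m}$. If $H$ is $\ell$-tuned to $C$ and to $G$ and covers the columns of $F$, then $\mathfrak R_\ell^H\le V_*$. At most $4p+m$ columns are needed for this.*

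(iii) *$\inf_{H\in\mathcal H_\delta}\mathfrak R_\ell^H=\mathfrak R_\ell[\delta]$.*

*In particular, let $M=p(4p+m)$ and $\delta=\epsilon/M$. Let $H_*$ collect, over $\ell\le p$, the normalized columns given by (ii) for optimal solutions. Then $H_*$ is $(1-\epsilon)$-admissible, it minimizes every $\mathfrak R_\ell^H$ over $H\in\mathcal H_\delta$, and*
$$\mathrm{Risk}_\epsilon^2[B\widehat x_{H_*}]\le\max_\ell\mathfrak R_\ell[\epsilon/M].$$

**Proof.** Pad the two matrices in (14) by zeros to size $\nu+n+p$ and add them. The matrix $U$ cancels, and the sum is (12) with $\Delta=\mathrm{Diag}\{\varsigma\}$. The exponent $\theta_*$ conjugate to $\theta$ satisfies $1/\vartheta+2/\theta_*=1$. Hölder's inequality therefore gives $\sum_i\varsigma_iu_i^2\le\|\varsigma\|_\vartheta\|u\|_{\theta_*}^2$, so $d(\Delta)\le1$. All claims now follow from Proposition 4.1 and (!). $\square$

**The semidefinite design** [9, Lemma 5.1 and Section 5.1.4]. Here the unit ball of $\|\cdot\|_*$ is an ellitope
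$$\{u:\ \exists\,r\in\mathcal R:\ u^TR_ju\le r_j\ \ \forall j\}.$$
The constraint in [9] is (12) with $G=0$, with $\Delta=\sum_j\alpha_jR_j$ for some $\alpha\ge0$, and with $\overline B$ halved. The objective is $\phi_{\mathcal R}(\alpha)+V$ for the analysis and, under (3), $\phi_{\mathcal R}(\alpha)+V_*$ for the design.

Doubling the first block row and column gives a certificate with $d(\Delta)\le4\phi_{\mathcal R}(\alpha)$. By Proposition 4.1(i), in case $\ell$
$$\|B\zeta\|\le2\sqrt{\phi_{\mathcal R}(\alpha)\,V[H,\upsilon]}\le\phi_{\mathcal R}(\alpha)+V[H,\upsilon].$$
This is the analysis bound. Proposition 4.1(ii) gives the design bound, with $M=pm$ columns and $\delta=\epsilon/M$. Proposition 4.1(iii) gives its optimality over $\mathcal H_\delta$.

**The coordinatewise design** [9, Section 4.1.3]. Here $\|\cdot\|=\|\cdot\|_2$ and $B=DC$ for some $D$, while $\mathcal X$ and $\pi_\delta$ are unrestricted. Take $\Delta=I$, $G=D^TB$, and $\Theta,\gamma,\lambda$ equal to zero. Then $G^TC=B^TB$, and the matrix in (12) is $[I,\overline B]^T[I,\overline B]\succeq0$. So in case $\ell$
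$$\|B\zeta\|_2^2\le2\big\|\mathfrak r^{(\ell)}[C,H]\big\|_{s,1}\big\|\mathfrak r^{(\ell)}[D^TB,H]\big\|_\infty.$$
Tuning $H$ to $C$ and to $D^TB$ for all $\ell$ takes $4p^2$ columns. By Proposition 4.1(ii)–(iii), it allows us to replace $\mathfrak r^{(\ell)}$ by $\rho^{(\ell)}$, and no $H\in\mathcal H_\delta$ gives a smaller bound.

**Remarks.**

1. The contrast of [9] corresponds to taking the columns of $F$ along the eigenvectors of $\Theta$, so the results above apply to exactly the estimates built there. Under (3), any other factorization gives the same bound.

2. The construction in [9] presupposes that the infimum $\mathfrak R_\ell[\delta]$ is attained. Proposition 4.2(ii) applies to every feasible solution, so without attainment the risk bound holds up to an arbitrarily small additive term.

3. The number of columns of the combined contrast is printed in [9] as $p(4p+n)$. Both that count and ours are sufficient. Indeed, let $P$ be the orthogonal projector onto the range of $A$. Replacing $\Theta$ by $P\Theta P$ preserves $A^T\Theta A$ and does not increase the trace. After this replacement $F$ needs only $\mathrm{rank}\,A$ columns, so any $M\ge p(4p+\mathrm{rank}\,A)$ will do.

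4. The reduced contrasts of [9, Section 4.2] need only Observation 2.2(i). Applied with $\mathcal W=\mathcal Z_\ell$ and $g=c_\ell$, it shows that $p$ columns ensure $\|C\zeta\|_\infty\le\varrho:=\max_\ell\rho_\ell^+[c_\ell,\delta]$. By (6), $\|C\zeta\|_\theta\le(2s)^{1/\theta}\varrho$. A second application, to the symmetric set $\mathcal W=\{z\in\mathcal X-\mathcal X:\|Cz\|_\infty\le\varrho,\ \|Cz\|_1\le2s\varrho\}$, gives $|g^T\zeta|\le\min\psi$ at the price of one more column for each $g$.
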